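\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{IMU-Only Observability of Revolute Mechanisms under Generic Motion:
Reduction to Pose Sensing and Minimal Sensor Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observability is characterised for revolute mechanisms whose only sensors
are inertial measurement units (IMUs) with unknown constant biases, mounted
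on some of the links. The analysis covers fixed-base trees and floating
mechanisms with a regular configuration space, closed loops included. It
concerns exciting motions, a class that contains generic smooth motions and
almost every trajectory driven by nondegenerate white wrench noise. For a
floating mechanism, noise-free signals on an arbitrarily short interval
determine the joint angles of every exciting motion if and only if exact
pose sensors on the same links determine a dense set of configurations. For
a fixed-base tree the same criterion applies up to the gravity-preserving
symmetries of the workspace. For generic link geometry the criterion becomes
a count of joints. Exactly $\lceil n/5\rceil$ IMUs are needed to determine
every exciting motion of a generic serial arm with $n$ joints, and no
geometry needs fewer. For a fixed-base tree that meets the criterion and has
no such symmetry, persistent excitation gives a uniformly positive
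observability Gramian. A globally minimised moving-window estimator then has
a mean-square pose error of the order of the noise intensity, uniformly in
time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An IMU measures neither the position nor the heading of the link that
carries it, and its integrated output drifts with the sensor biases. Joint
angles can nevertheless be estimated without encoders, because the joints
restrict how the links move relative to each other. Yaqubi, Hejrati and
Mattila~\cite{yaqubi} use this in an invariant filter for serial
manipulators, where the IMUs of two adjacent links act as a virtual encoder
for the joint between them. Their stability result assumes uniform
observability, and they leave open which geometries and motions guarantee
it. For IMU-only estimation this question includes a basic design problem:
which links need a sensor at all?

Estimation with an IMU on every link is well developed~\cite{seel,survey},
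and includes invariant filtering for kinematic trees~\cite{goffin}. Sparse
placements have been handled with statistical body models~\cite{marcard} and
recurrent networks~\cite{ring}, without observability proofs. The closest
analytical results are those of Kok et al.~\cite{kok}, for two IMUs on
either side of one joint, and of Eckhoff et al.~\cite{eckhoff}, for
gyroscopes separated by two nonparallel hinges. Both give simple conditions
on the motion, and both assume bias-free sensors in the analysis. No
comparable theorem appears to be available for three or more joints between
IMUs, or for sparse placements on branched and closed chains.

Counting constraints does not settle these cases. Five joints between two
IMUs leave a single scalar constraint, whereas each IMU brings fifteen
unknown initial values and biases. Some five-joint chains are unobservable
despite that constraint (Section~\ref{sec:examples}). Moreover, a rank test
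on the linearised model cannot exclude a second, distant solution.

The paper has four contributions. For exciting motions of a regular floating
mechanism, biased IMUs are shown to determine the joint angles exactly when
pose sensors on the same links determine a dense set of configurations~(C1).
For fixed-base trees with this property, the remaining ambiguity is
identified as a constant gravity-preserving symmetry, one degenerate
mounting excepted; it is absent if no base axis is vertical or
horizontal~(C2). For generic geometry, all placements with this property are
described by a counting rule~(C3). For persistently excited fixed-base trees
without ambiguity, uniform observability and a global mean-square bound are
proved~(C4). A complementary result treats motions of unbounded duration
that dwell near every configuration.

Several tools are borrowed. The error is the right-invariant error of Barrau
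and Bonnabel~\cite{barrau}. Dimension counts in jet spaces are standard in
generic observability~\cite{sussmann,gauthier}, and the stochastic argument
uses pathwise quadratic variation~\cite{follmer}. The sufficiency half of
(C3) rests on the rigidity theorem of Jord\'an, Kir\'aly and
Tanigawa~\cite{jkt}, and the necessity half adapts the degree argument of
Gortler, Healy and Thurston~\cite{ght}. The new step is the reduction of the
inertial problem to a static one: an undetected error must be a symmetry of
the workspace, and revolute workspaces with unique inverse kinematics have
very few symmetries.

Section~\ref{sec:model} states the problem and Section~\ref{sec:error}
derives the error dynamics. Sections~\ref{sec:exc} and~\ref{sec:sym} treat
excitation and workspace symmetry. Sections~\ref{sec:obs}
and~\ref{sec:place} give the observability and placement theorems.
Section~\ref{sec:stab} adds sensor noise, and Section~\ref{sec:examples}
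works through examples.

\section{Problem Statement and Geometric Preliminaries}
\label{sec:model}

\subsection{System Description}

A mechanism consists of rigid links connected by revolute joints without
limits. The links and joints form a connected multigraph $G$. Link $i$ has
pose $g_i=(R_i,p_i)\in SE(3)$. An \emph{axis} is a pair
$\ell=(r,z)\in\R^3\times S^2$, on which a pose acts by $g\ell=(Rr+p,Rz)$. A
joint $e$ between links $i$ and $j$ is specified by one axis in each link
frame, and imposes
\begin{equation}
  g_i\,\ell_{e,i}=g_j\,\ell_{e,j}.
  \label{eq:joint}
\end{equation}
The list of these axes is the \emph{geometry}. In a \emph{floating
mechanism} $G$ is arbitrary and no link is grounded. In a \emph{fixed-base
tree} $G$ is a tree and $g_0=I$. A configuration $x$ lists all link poses,
and the configurations form an algebraic set $X\subset\R^K$. The following
is assumed of every mechanism considered.

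\begin{assumption}[Regularity]
\label{ass:reg}
The set $X$ is a manifold of dimension $d\ge1$, and the Jacobian of its
defining equations has rank $K-d$ at every point of $X$.
\end{assumption}

The manifold $X$ is then real analytic. The assumption holds for every tree,
where $X$ is the torus $\mathbb{T}^n$ of joint angles or
$SE(3)\times\mathbb{T}^n$. With closed loops it holds for generic geometry
(Appendix~\ref{app:count}).

IMUs are mounted on $m\ge1$ moving links, numbered $s=1,\dots,m$, and the
frame of each such link is the frame of its IMU. The pose map and the
\emph{workspace} are
\[
  F(x)=(g_1,\dots,g_m)\in SE(3)^m,\qquad M=F(X).
\]

\begin{definition}
\label{def:res}
A configuration $x$ is \emph{resolved} if $F^{-1}(F(x))=\{x\}$. The sensor
placement is \emph{resolving} if the resolved configurations are dense
in~$X$.
\end{definition}

This is a static property, which says that exact pose sensors on the
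instrumented links would suffice.

\subsection{Notation and Algebraic Preliminaries}

Norms are Euclidean, and $[u]^\times v=u\times v$. The group $SE(3)^m$ acts
on tuples of poses by left multiplication, which is an affine isometry of
the ambient space. Standard facts on real algebraic sets and on
semialgebraic dimension, choice and critical values are used as
in~\cite{bcr}. In particular, projection does not increase dimension,
Zariski closure preserves it, and a proper algebraic subset of an
irreducible set has smaller dimension.

For a connected component $\cC$ of $X$, let $Y_\cC$ be the real Zariski
closure of $F(\cC)$. It is irreducible, because a product of nonzero
analytic functions on $\cC$ is nonzero. For a tree, $X$ is connected and the
subscript is dropped.

\subsection{Measurement Model}

A \emph{motion} is a $C^1$ curve $x(t)$ in $X$, defined on an interval of
positive length. With $\dot R_s=R_s[\omega_s]^\times$ and $v_s=\dot p_s$,
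the noise-free outputs are
\begin{equation}
  y_s^{\rm gyro}=\omega_s+\beta_s^\omega,\qquad
  y_s^{\rm acc}=R_s^\top(\dot v_s-\gv)+\beta_s^a .
  \label{eq:imu}
\end{equation}
Here $\gv\neq0$ is gravity and the biases are unknown constants. If $v_s$ is
not differentiable, the accelerometer output is read through the Stieltjes
increments $R_s^\top(dv_s-\gv\,dt)+\beta^a_s\,dt$. Torques, inertias and
initial conditions are unknown.

A \emph{twin} of $x$ is a motion that produces the same outputs for some
constant biases. The motion $x$ is \emph{determined} if it is its own only
twin.

\section{Geometric Error Dynamics}
\label{sec:error}

Let primed and unprimed pose trajectories produce the same outputs. For each
IMU, with the index $s$ suppressed, define
\[
  \gamma=g'g^{-1}=(Q,a),\quad w=v'-Qv,\quad
  b=\beta^\omega-\beta'^\omega,\quad c=\beta^a-\beta'^a .
\]

\begin{proposition}
\label{prop:err}
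The error is $C^1$ and satisfies $\dot b=\dot c=0$ and
\begin{equation}
\begin{aligned}
  \dot Q&=Q[Rb]^\times,\qquad \dot a=w-Q\big((Rb)\times p\big),\\
  \dot w&=\gv-Q\gv+QRc-Q\big((Rb)\times v\big).
\end{aligned}
\label{eq:err}
\end{equation}
\end{proposition}

\begin{proof}
Equal gyroscope outputs give $\omega'=\omega+b$, so $Q=R'R^\top$ satisfies
$\dot Q=R'[b]^\times R^\top=Q[Rb]^\times$. Differentiating $a=p'-Qp$ gives
the second equation. Equal accelerometer outputs give
$dv'=\gv\,dt+Q(dv-\gv\,dt)+QRc\,dt$. The term in $dv$ therefore cancels in
$dw=dv'-Q\,dv-\dot Qv\,dt$.
\end{proof}

The full error $\theta=(Q_s,a_s,w_s,b_s,c_s)_{s\le m}$ has dimension $15m$,
and its pose part is $\gamma=(\gamma_s)_s\in SE(3)^m$. The zero error
$\theta_*$, with $Q_s=I$ and all other entries zero, is an equilibrium. A
solution of~\eqref{eq:err} along $x$ is \emph{admissible} if
$\gamma(t)F(x(t))\in M$ for all $t$. The error of a twin is admissible.

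Linearising at $\theta_*$ with $Q\approx I+[\phi]^\times$ gives
$\dot b=\dot c=0$ and
\begin{equation}
  \dot\phi=Rb,\qquad \dot a=w-(Rb)\times p,\qquad
  \dot w=\gv\times\phi+Rc-(Rb)\times v .
  \label{eq:lin}
\end{equation}
The twists $\xi=(\phi_s,a_s)_s$ act on poses $y=(R_s,p_s)_s$ by
$\xi y=([\phi_s]^\times R_s,\ \phi_s\times p_s+a_s)_s$.

\begin{remark}
In both systems the velocity of the mechanism enters only the equation
for~$w$. The pose error is therefore one derivative smoother than the
motion. This prevents it from following a generic motion along a constraint.
\end{remark}

\section{Exciting Motions}
\label{sec:exc}

\subsection{Definition and Genericity}

\begin{definition}
\label{def:exc}
A motion is \emph{exciting} if the following holds on every subinterval.
Whenever $\theta$ solves~\eqref{eq:err} or~\eqref{eq:lin}, and polynomials
$A(\theta,x)\in\R^K$ and $B(\theta,x)\in\R$ satisfy
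\begin{equation}
  A(\theta(t),x(t))^\top\dot x(t)+B(\theta(t),x(t))=0
  \label{eq:rel}
\end{equation}
throughout, the vector $A(\theta(t),x(t))$ is orthogonal to the tangent
space $T_{x(t)}X$ throughout. In that case $B(\theta(t),x(t))=0$ as well.
\end{definition}

Thus no component of the velocity can be computed algebraically from the
configuration and an error state. Let $J^N$ be the manifold of jets
$(x,\dot x,\dots,x^{(N)})$ of curves in $X$.

\begin{proposition}[Genericity of Excitation]
\label{prop:gen}
\leavevmode
\begin{enumerate}
\item[(a)] There are polynomials $D_1,D_2,\dots$, each nonzero on a dense
open subset of some $J^N$, such that a $C^\infty$ motion is exciting unless
it satisfies one of the differential equations $D_k=0$ on a subinterval.
\item[(b)] If $\dot x$ is an It\^o process whose diffusion matrix is
continuous and has range $T_{x(t)}X$, then $x$ is almost surely exciting.
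\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

Applying (a) at rational times shows that a random smooth motion is almost
surely exciting if its jets of every order have densities at every time. A
power series in a chart, with small independent uniform coefficients, is an
example. Hence every nonempty open subset of $X$ contains exciting motions.
Part (b) covers the Newton--Euler plant of~\cite{yaqubi}, in which every
link is subject to a white disturbance wrench of positive-definite density.

\subsection{From the Trajectory to the Whole Workspace}

\begin{lemma}[Propagation]
\label{lem:prop}
Let $x$ be an exciting motion in $\cC$, let $\theta$ solve~\eqref{eq:err}
or~\eqref{eq:lin}, and let $\Phi(\theta,x)$ be a polynomial in which no
$w_s$ appears. If $\Phi(\theta(t),x(t))=0$ for all $t$, then
$\Phi(\theta(t),\bar x)=0$ for all $t$ and all $\bar x\in\cC$.
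\end{lemma}

\begin{proof}
Let $L(x)$ be the Jacobian in Assumption~\ref{ass:reg}. On $X$ the
characteristic polynomial of $L^\top L$ is $\lambda^d\chi_x(\lambda)$ with
$\chi_x(0)\neq0$, and $\chi_x(L^\top L)$ is $\chi_x(0)$ times the orthogonal
projector onto $T_xX$. Its columns $E_1,\dots,E_K$ are therefore polynomial
vector fields that span every tangent space.

Differentiating the hypothesis gives
$\nabla_x\Phi^\top\dot x+\nabla_\theta\Phi^\top\dot\theta=0$. Since $w$ does
not appear in $\Phi$, the second term is a polynomial in $(\theta,x)$, so
this relation has the form~\eqref{eq:rel}. Hence every derivative $E_j\Phi$
vanishes along the motion. Each $E_j\Phi$ is again a polynomial without $w$,
so by induction all $E_{j_1}\cdots E_{j_k}\Phi$ vanish along the motion. For
fixed $t$, the analytic function $\Phi(\theta(t),\cdot)$ on $\cC$ thus has
zero Taylor series at $x(t)$, and it vanishes on $\cC$.
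\end{proof}

Let $Y'$ be any algebraic set. Taking $\Phi=f(\gamma F(x))$ for the
polynomials $f$ that define $Y'$ gives, along an exciting motion,
\begin{equation}
  \gamma(t)F(x(t))\in Y'\ \text{ for all }t
  \quad\Longrightarrow\quad
  \gamma(t)\,Y_\cC\subset Y'\ \text{ for all }t.
  \label{eq:incl}
\end{equation}
For a resolving placement, the unresolved configurations lie in an algebraic
set of dimension less than $d$. By Lemma~\ref{lem:prop}, an exciting motion
cannot remain in that set on a subinterval. Hence
\begin{equation}
  x(t)\text{ is resolved for a dense set of times.}
  \label{eq:dense}
\end{equation}

\section{Workspace Symmetries}
\label{sec:sym}

\subsection{Translation Modes}

A vector $u=(u_s)\in(\R^3)^m$ acts on poses by $p_s\mapsto p_s+u_s$. It is a
\emph{translation mode} of $\cC$ if $Y_\cC+u=Y_\cC$. All integer multiples
of $u$ then preserve $Y_\cC$, and so do all real multiples because $Y_\cC$
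is algebraic. The mode is \emph{trivial} if $u_1=\dots=u_m$ for a floating
mechanism, and if $u=0$ for a fixed-base tree. Modes can be found from the
Jacobian $dF$.

\begin{lemma}
\label{lem:mode}
A vector $u$ is a translation mode if and only if, on a dense open subset of
$\cC$, the mechanism admits a velocity that translates each instrumented
link at rate $u_s$ without rotating it. In that case there are
$\lambda\ne0$ and a nonempty open subset of $\cC$ in which every motion has
a twin with poses $F(x(t))+\lambda u$.
\end{lemma}

\begin{proof}
On a dense open subset of $\cC$, the map $F$ is a submersion into the
nonsingular part of $Y_\cC$. A mode is tangent to $Y_\cC$ there, so it lies
in the range of $dF$. A local section $\psi$ of $F$ gives the twin
$\psi(F(x(t))+\lambda u)$ for small $\lambda$. Conversely, if $u$ is tangent
to an open piece of the nonsingular part, then $y+\lambda u\in Y_\cC$ for
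small $\lambda$ and for $y$ in a smaller piece. That piece is Zariski dense,
so the inclusion holds for all $y\in Y_\cC$ and all $\lambda$.
\end{proof}

A bounded workspace can have an unbounded Zariski closure, so boundedness
alone does not exclude modes. For example, a six-joint arm of full rank with
an IMU at the tip has $Y=SE(3)$. Uniqueness of the inverse kinematics does
exclude them.

\begin{lemma}[Parity]
\label{lem:parity}
Let the placement be resolving. Then $\dim Y_\cC=d$ for every $\cC$, there
is a proper algebraic subset $Z\subset Y_\cC$ with
$Y_\cC\setminus Z\subset M$, and every translation mode is trivial.
\end{lemma}

\begin{proof}
The resolved configurations in $\cC$ form a semialgebraic set of dimension
$d$ on which $F$ is injective, so $\dim Y_\cC=d$. The Zariski closure
$\overline\cC\subset X$ is also irreducible of dimension $d$. Its function
field is therefore an extension of $\R(Y_\cC)$ of finite degree $\nu$.

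Choose a linear function $\eta(x)$ that is a primitive element, with monic
minimal polynomial $\mu_y$. Each coordinate of $x$ is a polynomial in $\eta$
with coefficients in $\R(Y_\cC)$. Let $Z$ be the set on which the
discriminant of $\mu_y$, or a common denominator of all these coefficients
and those of $\mu_y$, vanishes. For $y\in Y_\cC\setminus Z$, the map $\eta$
is a bijection from $\overline\cC\cap F^{-1}(y)$ onto the real roots of
$\mu_y$. The roots are simple, so the number of real ones has the parity of
$\nu$. Since $\cC\cap F^{-1}(Z)$ is closed and nowhere dense, some such $y$
has exactly one preimage. Hence $\nu$ is odd, and every
$y\in Y_\cC\setminus Z$ has a preimage.

Let $u\ne0$ be a mode and let $y\in Y_\cC\setminus Z$. The line
$y+\lambda u$ lies in $Y_\cC$ and meets $Z$ in finitely many points, so it
lies in $M$ for large $\lambda$. Distances between links, including the
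base, are bounded on $X$. Thus $u$ is trivial.
\end{proof}

\subsection{Rotational Symmetries of a Fixed-Base Tree}

For a fixed-base tree the workspace is compact, and so are the groups
\[
  H=\{\gamma\in SE(3)^m:\gamma M=M\},\qquad
  H_\gv=\{\gamma\in H: Q_s\gv=\gv\text{ for all }s\}.
\]
Let $H_s$ be the projection of $H$ to the $s$th factor. Being compact, it
fixes a point $o_s$. The \emph{base axis} $\ell_s$ is the axis of the first
joint on the path from the base to IMU $s$. Turning that joint preserves
$M$, so $H_s$ contains all rotations about $\ell_s$. Hence $o_s$ lies on
$\ell_s$, and $H_s$ is a copy of $SO(2)$, $O(2)$ or $SO(3)$. In the first
two cases $H_s$ maps the line $\ell_s$ to itself, and every
$\gamma\in H_\gv$ satisfies
\begin{equation}
\gamma_s\ \text{is}\
\begin{cases}
 \text{a rotation about }\ell_s, & \ell_s\text{ vertical},\\
 I\text{ or the half-turn about the vertical through }o_s,
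   & \ell_s\text{ horizontal},\\
 I, & \text{otherwise}.
\end{cases}
\label{eq:cases}
\end{equation}

\begin{lemma}
\label{lem:sym}
For a fixed-base tree with a resolving placement, every
$\gamma\in SE(3)^m$ with $\gamma Y\subset Y$ belongs to $H$, and no $H_s$ is
a copy of $SO(3)$.
\end{lemma}

\begin{proof}
The second statement is an obstruction in the cohomology of the joint torus.
Both statements are proved in Appendix~\ref{app:sym}.
\end{proof}

\section{Observability Analysis}
\label{sec:obs}

\subsection{Floating Mechanisms}

\begin{theorem}[Reduction to Pose Sensing]
\label{thm:float}
Consider a floating mechanism satisfying Assumption~\ref{ass:reg}.
\begin{enumerate}
\item[(a)] Let $\cC$ have only trivial translation modes, and let $x$ be an
exciting motion in $\cC$. Suppose that a motion of a possibly different
floating mechanism, whose workspace has dimension at most $\dim Y_\cC$,
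produces the same outputs for some constant biases. Then the two motions
have the same relative poses $g_1^{-1}g_s$ at all times.
\item[(b)] Every twin of every exciting motion has the same joint angles as
that motion if and only if the placement is resolving.
\item[(c)] If the placement is not resolving, then every motion in some
nonempty open subset of $X$ has a twin with different joint angles.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} Fix $t$. By~\eqref{eq:incl}, the irreducible set
$\gamma Y_\cC$ lies in the Zariski closure $Y'$ of the image of one
component of the second mechanism. The dimension hypothesis gives
$\gamma Y_\cC=Y'$. Both $Y_\cC$ and $Y'$ are invariant under a common rigid
motion $k\in SE(3)$ of all links. Hence $\gamma^{-1}k\gamma$ preserves
$Y_\cC$.

If $k$ is the translation by $h\in\R^3$, this says that $(Q_s^\top h)_s$ is
a translation mode. It is trivial for every $h$, so all $Q_s$ are equal.
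Then $\gamma=\gamma_1\tau$, where $\tau$ is the translation by
$u_s=Q_1^\top(a_s-a_1)$, and $\tau Y_\cC=Y'$. For a common rotation $P$
about the origin, $P^{-1}\tau^{-1}P\tau$ preserves $Y_\cC$ and is the
translation by $((I-P^\top)u_s)_s$. This mode is trivial and $u_1=0$, so
$(I-P^\top)u_s=0$ for all $P$ and $s$. Hence $u=0$ and
$\gamma_1=\dots=\gamma_m$.

\textbf{(c)} The unresolved set is semialgebraic with nonempty interior.
Semialgebraic choice gives a map $\psi$, analytic on a nonempty open set,
with $F\circ\psi=F$ and $\psi(x)\neq x$. For a motion in that set,
$\psi\circ x$ is a twin. Its joint angles differ from those of $x$, because
the joint angles and the pose of one link fix the configuration.

\textbf{(b)} Necessity follows from (c), since exciting motions exist in
every open set. For a resolving placement, Lemma~\ref{lem:parity} verifies
the hypotheses of (a) for any twin $x'$. The configurations
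$\gamma_1(t)^{-1}x'(t)$ and $x(t)$ then have the same image under $F$.
By~\eqref{eq:dense} and continuity they coincide for all $t$.
\end{proof}

\begin{remark}
Part (a) requires no calibration. Along an exciting motion with a resolving
placement, the signals and the number $d$ determine the relative poses, even
if the graph, the geometry and the sensor mountings are unknown.
\end{remark}

\subsection{Fixed-Base Trees}

An IMU that can only spin about the vertical through itself cannot separate
a constant rate from its gyroscope bias. This mounting is excluded.

\begin{assumption}
\label{ass:spin}
No IMU lies on a vertical line that contains all the joint axes between that
IMU and the base.
\end{assumption}

\begin{theorem}[Fixed-Base Observability]
\label{thm:fixed}
Consider a fixed-base tree.
\begin{enumerate}
\item[(a)] Let the placement be resolving and let Assumption~\ref{ass:spin}
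hold. Along an exciting motion, every admissible error has $w=b=c=0$, and
$\gamma$ is a constant element of $H_\gv$ satisfying~\eqref{eq:cases}.
\item[(b)] Every exciting motion is determined if and only if the placement
is resolving and $H_\gv$ is trivial. Otherwise no motion in some nonempty
open subset of $X$ is determined.
\end{enumerate}
In particular, a resolving placement determines every exciting motion and
all biases if no base axis is vertical or horizontal.
\end{theorem}

\begin{proof}
By~\eqref{eq:incl} and Lemma~\ref{lem:sym}, the error in (a) has
$\gamma(t)\in H$ for all $t$, and \eqref{eq:cases} applies to $H_\gv$. Fix
$s$, suppress it, and put $\rho=p-o_s$.

\textbf{Step 1 --- Gravity is preserved.}
Since $\gamma_s(t)$ fixes $o_s$, one has $a=o_s-Qo_s$, and~\eqref{eq:err}
gives $w=Q((Rb)\times\rho)$. Differentiating and comparing with the equation
for $\dot w$ yields
\begin{equation}
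  (\dot Rb)\times\rho+2(Rb)\times v
  +\Big[(Rb)\times\big((Rb)\times\rho\big)-Rc+h\Big]=0,
  \qquad h=\gv-Q^\top\gv .
  \label{eq:grav}
\end{equation}
Each component has the form~\eqref{eq:rel}, so the bracket vanishes along
the motion. It does not contain $w$. By Lemma~\ref{lem:prop} it therefore
vanishes at every configuration, with $Q=Q(t)$ held fixed.

If $P$ is the rotation part of an element of $H_s$, then $(PR,P\rho)$ occurs
in some configuration whenever $(R,\rho)$ does. Under this substitution the
first two terms of the bracket are multiplied by $P$, so $Ph=h$. The choice
$P=Q(t)$ gives
\[
  \|h\|^2=h^\top\gv-(Qh)^\top\gv=0 .
\]
Hence $\gamma(t)\in H_\gv$.

\textbf{Step 2 --- The bias errors vanish.}
Differentiating $Q\gv=\gv$ gives $(Rb)\times\gv=0$, and Lemma~\ref{lem:prop}
extends this to all of $X$. Suppose that $b\ne0$. Then $Rb$ is a constant
vertical vector on $X$, so every joint axis between the base and the IMU is
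vertical. Turning one of these joints leaves $Rb$ fixed and gives the IMU a
horizontal velocity $\bar v$. By Definition~\ref{def:exc}, the velocity
terms of~\eqref{eq:grav} vanish on every tangent vector, so
$(Rb)\times\bar v=0$ and $\bar v=0$. The IMU therefore lies on all these
axes, contrary to Assumption~\ref{ass:spin}. Thus $b=0$. It follows that
$w=0$ and $\dot\gamma=0$, and~\eqref{eq:grav} gives $c=0$. This proves (a).

\textbf{Step 3 --- The equivalence.}
If $H_\gv$ is trivial, no base axis is vertical, so
Assumption~\ref{ass:spin} holds. Sufficiency in (b) then follows from (a)
and~\eqref{eq:dense}. If the placement is not resolving, the construction in
Theorem~\ref{thm:float}(c) gives distinct twins on an open set.

Finally, let the placement be resolving and let $I\ne\gamma\in H_\gv$. As
shown in Appendix~\ref{app:sym}, $F$ maps a dense open set $X^\circ$
diffeomorphically onto a dense open subset of $M$. Thus
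$x\mapsto F^{-1}(\gamma F(x))$ is defined and smooth on a nonempty open set,
and it has no fixed point. It leaves~\eqref{eq:imu} unchanged because
$Q_s\gv=\gv$.
\end{proof}

\subsection{Motions of Unbounded Duration}

The twins constructed above are confined to part of the configuration space.
A motion that covers all of it carries further information, because the
workspace is bounded. A motion on $[0,\infty)$ is called \emph{exhaustive}
if, for all $\bar x\in X$, $T>0$ and $\varepsilon>0$, it satisfies
$\|x-\bar x\|+\|\dot x\|<\varepsilon$ on some interval of length $T$.

\begin{theorem}[Pose Recovery without a Resolving Placement]
\label{thm:long}
Consider a fixed-base tree in which $\gv^\top R_s u$ is nonconstant on $X$
for every $s$ and every $u\neq0$. Every twin of an exhaustive motion has the
same biases, and its pose error is a constant element of $H_\gv$.
\end{theorem}

The hypothesis holds whenever each instrumented link has three rotational
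degrees of freedom, however many joints separate the IMUs.

\begin{proof}
Fix an IMU, a configuration $\bar x$ with IMU pose $(R,p)$, and $T\ge1$.
Take dwell intervals of length $T$ with $\varepsilon\to0$. The error $a$ is
bounded because $M$ is compact. By~\eqref{eq:err}, $w$ has bounded integral
and bounded oscillation on these intervals, so it is bounded as well. A
subsequence converges to an admissible error along the constant motion
$\bar x$ on $[0,T]$, with the same $b$ and $c$. For this error $p'=Qp+a$ is
bounded independently of $T$, and
\[
  \ddot p'=\gv+Q(0)\exp(t[Rb]^\times)(Rc-\gv).
\]
Let $\Lambda$ be the orthogonal projector onto the kernel of $[Rb]^\times$.
The right-hand side is $\gv+Q(0)\Lambda(Rc-\gv)$ plus, if $b\ne0$, a
sinusoid of frequency $\|b\|$. Hence
\[
  p'(0)-2p'(T/2)+p'(T)=\tfrac14T^2\big(\gv+Q(0)\Lambda(Rc-\gv)\big)+O(1).
\]
Letting $T\to\infty$ gives $\|\Lambda(Rc-\gv)\|=\|\gv\|$ in every
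configuration.

If $b\neq0$, this reads $|b^\top c-\gv^\top Rb|=\|b\|\|\gv\|$. Then
$\gv^\top Rb$ is constant on the connected set $X$, a contradiction. So
$b=0$, and the identity reads $2\gv^\top Rc=\|c\|^2$, which forces $c=0$.
For the twin itself, $Q$ is now constant and $\ddot a=\gv-Q\gv$. Boundedness
on $[0,\infty)$ gives $Q\gv=\gv$ and $a$ constant. The motion is dense in
$X$, so $\gamma M\subset M$. An isometry of a compact set into itself is
onto, so $\gamma\in H_\gv$.
\end{proof}

\section{Sensor Placement}
\label{sec:place}

For a given graph, the geometries that can be assembled form a semialgebraic
set. A statement holds for \emph{generic} geometry if it fails only within a
semialgebraic subset of lower dimension. A link is called \emph{anchored} if
it carries an IMU or is the fixed base.

\begin{theorem}[Placement Rule]
\label{thm:count}
For generic geometry, a placement is resolving if and only if
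\begin{equation}
  5\,e(\mathcal P)\;\ge\;6\,(|\mathcal P|-1)+1
  \label{eq:count}
\end{equation}
for every partition $\mathcal P$ of the links into at least two parts, one
of which contains all anchored links. Here $e(\mathcal P)$ counts the joints
between different parts. Consequently, for a generic floating mechanism or
fixed-base tree, the IMU signals determine the joint angles of every
exciting motion if and only if~\eqref{eq:count} holds.
\end{theorem}

\begin{proof}
The first statement is proved in Appendix~\ref{app:count}. The second
follows from Theorems~\ref{thm:float} and~\ref{thm:fixed}, because generic
base axes are neither vertical nor horizontal.
\end{proof}

\begin{corollary}[Trees]
\label{cor:tree}
For a tree, \eqref{eq:count} holds if and only if every nonempty connected
set $U$ of unanchored links satisfies $|U|\le5\,\partial U-6$, where
$\partial U$ is the number of joints with exactly one end in $U$.
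\end{corollary}

\begin{proof}
Taking the links of $U$ as singleton parts and the rest as one part gives
$5e(\mathcal P)-6(|\mathcal P|-1)=5\,\partial U-5-|U|$, which proves
necessity. Conversely, splitting an unanchored part with $j$ links into
singletons adds $j-1$ parts and at most $j-1$ crossing joints. It therefore
does not increase $5e(\mathcal P)-6(|\mathcal P|-1)$. After all such
splittings, this quantity is the sum of $5\,\partial U-5-|U|$ over the
connected components $U$ of the complement of the anchored part.
\end{proof}

In a fixed-base serial arm the IMUs are numbered outwards, and a
\emph{segment} is the chain between two consecutive anchored links.

\begin{corollary}[Serial Arms]
\label{cor:serial}
Consider a fixed-base serial arm with $n$ joints.
\begin{enumerate}
\item[(a)] For every geometry, a resolving placement has an IMU on the last
link and at most five joints in each segment. Hence $m\ge\lceil n/5\rceil$.
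\item[(b)] For generic geometry, every placement with these two properties
determines every exciting motion and all biases.
\item[(c)] Let the placement be resolving, the base axis vertical, and
Assumption~\ref{ass:spin} satisfied. Suppose that the first axis of each
later segment misses the base axis in some configuration. Then an exciting
motion is determined up to a constant offset of the first joint angle.
\end{enumerate}
\end{corollary}

\begin{proof}
If the last link has no IMU, the last joint does not affect $F$. In a
resolving placement each segment, regarded as a fixed-base arm with one IMU,
is itself resolving. By Lemma~\ref{lem:parity}, a segment with $k$ joints
then has $\dim Y=k$, so $k\le6$. For $k=6$ one would have $Y=SE(3)$, which
has nontrivial modes. This proves (a). Part (b) follows from
Corollary~\ref{cor:tree} with $\partial U=2$, together with
Theorems~\ref{thm:count} and~\ref{thm:fixed}.

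For (c), each $\gamma_s$ is a rotation about the base axis
by~\eqref{eq:cases}. Let $W_s$ be the workspace of segment $s\ge2$, and put
$k=\gamma_{s-1}^{-1}\gamma_s$. For every attainable $g_{s-1}$, the isometry
$g_{s-1}^{-1}kg_{s-1}$ maps $W_s$ into itself, and hence onto itself. By
Lemma~\ref{lem:sym} applied to the segment, $k$ preserves the first axis of
that segment in every configuration. A nontrivial rotation preserves only
lines that meet its axis, so $k=I$. All $\gamma_s$ are thus equal,
and~\eqref{eq:dense} completes the proof.
\end{proof}

\section{Uniform Observability and Boundedness}
\label{sec:stab}

The motion is now deterministic and defined on $[0,\infty)$, and the outputs
are noisy.

\begin{assumption}[Persistent excitation]
\label{ass:pe}
For some $T>0$, all windows $x(t+\cdot)$ belong to a compact set
$\mathcal K\subset C^2([0,T],X)$, each member of which is exciting on some
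subinterval.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
The outputs~\eqref{eq:imu} carry additive white Gaussian noise of intensity
at most $\sigma^2\le1$. The biases are independent of this noise, remain in
a known compact set, and may drift subject to
$\mathbb E\sup_{0\le\tau\le T}\|\beta(t+\tau)-\beta(t)\|^2\le\sigma^2$.
\end{assumption}

Let $\Pi(x)$ be the orthogonal projector onto the complement of the range of
$dF(x)$. It removes the pose perturbations that a change of joint angles can
explain. For the solution of~\eqref{eq:lin} with value $\zeta$ at time $t$,
the observability Gramian is defined by
\begin{equation}
  \zeta^\top\mathbf W(t)\,\zeta
  =\int_t^{t+T}\big\|\Pi(x(\tau))\,\xi(\tau)F(x(\tau))\big\|^2\,d\tau .
  \label{eq:gram}
\end{equation}

The estimator is of moving-horizon type, as in~\cite{eckhoff}. At time
$t\ge T$, a \emph{candidate} consists of the poses, velocities and biases of
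all IMUs at time $t-T$. Candidates range over a fixed compact set that
contains the true values. Integrating the measured signals from a candidate,
with its biases held constant, gives poses $\tilde y(\tau)$. The estimator
selects a global minimiser of
\begin{equation}
  \max_{t-T\le\tau\le t}\ \dist\big(\tilde y(\tau),M\big).
  \label{eq:mhe}
\end{equation}
It returns the biases $\hat\beta(t)$ of that candidate and a configuration
$\hat x(t)$ that minimises $\|F(\hat x)-\tilde y(t)\|$.

\begin{theorem}[Global Mean-Square Bound]
\label{thm:stab}
Consider a fixed-base tree with a resolving placement and trivial $H_\gv$,
under Assumptions~\ref{ass:pe} and~\ref{ass:noise}. There are constants
$\delta,C>0$, independent of $t$ and $\sigma$, such that
$\mathbf W(t)\succeq\delta I_{15m}$ for all $t\ge0$ and
\begin{equation}
  \mathbb E\,\|F(\hat x(t))-F(x(t))\|^2
  +\mathbb E\,\|\hat\beta(t)-\beta(t)\|^2\le C\sigma^2
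  \qquad(t\ge T).
  \label{eq:ms}
\end{equation}
Moreover $\mathbb E\|\hat x(t)-x(t)\|^2\le C\kappa(x(t))^2\sigma^2$ whenever
\[
  \kappa(x)=\sup_{x'\ne x}\frac{\|x'-x\|}{\|F(x')-F(x)\|}
\]
is finite at $x(t)$, which is the case on a dense open subset of $X$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\begin{remark}[A finite condition on the motion]
\label{rem:finite}
For a given mechanism, the proofs of Theorems~\ref{thm:float}(b),
\ref{thm:fixed} and~\ref{thm:stab} apply Lemma~\ref{lem:prop} to finitely
many polynomials $\Phi$. By Hilbert's basis theorem, finitely many iterated
derivatives of $\Phi$ generate the ideal of all of them. Only finitely many
relations~\eqref{eq:rel} are therefore used. Appendix~\ref{app:gen} with
$r=0$ then gives a single polynomial $D$, nonzero on a dense open subset of
$J^{15m+1}$, such that $D\neq0$ along the motion can replace excitation in
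these results. In particular, Theorem~\ref{thm:stab} holds if
Assumption~\ref{ass:pe} is replaced by two conditions: the derivatives of
$x$ up to order $15m+2$ are bounded, and the maximum of $|D|$ over a window
is bounded away from zero.
\end{remark}

\begin{remark}
No small initial error is required. On the other hand, \eqref{eq:mhe} is a
nonconvex problem, and $\delta$ and $C$ are obtained by compactness. No
claim is made about their size or their dependence on the number of links.
\end{remark}

\section{Results and discussion}
\label{sec:examples}

The following examples are analytical applications of the theorems.

\subsection*{Example 1: Rammer-Boom Manipulator}

With its slew base locked, the boom of~\cite{yaqubi} has three parallel
horizontal joints and carries three IMUs. Remove the IMU of the lift link.
The pose of the tilt link locates the second axis and hence gives the first
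joint angle, and the two orientations give the other angles. The placement
is therefore resolving. A half-turn about the vertical reverses the common
axis direction, which is constant on the workspace, so $H_\gv$ is trivial
by~\eqref{eq:cases}. Two IMUs thus determine all three angles and all twelve
bias components along any exciting motion. One IMU does not, because it
would have to be on the last link, and every in-plane translation would then
be a mode.

\subsection*{Example 2: Limits of Counting}

Consider three parallel joints followed by two joints parallel to a second
direction, with consecutive axes distinct and an IMU at the tip. Generically
the first group produces every translation normal to its axes, and the
second produces a translation outside that plane. By Lemma~\ref{lem:mode}
every translation is a mode, although the chain has only five joints.
Genericity is therefore needed in Corollary~\ref{cor:serial}(b).

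The restriction to revolute joints also matters. A pose sensor determines
the configuration of a Cartesian gantry, whereas an IMU cannot detect a
constant offset of its position.

\subsection*{Example 3: Branched Floating Mechanism}

Let a trunk without a sensor carry three limbs with four, four and three
joints, with an IMU at the end of each limb. The nine unanchored links form
a set with $\partial U=3$, and this set and all its connected subsets
satisfy Corollary~\ref{cor:tree}. For generic geometry, three IMUs therefore
determine eleven joint angles along any exciting motion. Any two of these
IMUs are separated by at least seven joints, so the conclusion cannot be
reached by treating the sensors in pairs.

\subsection*{Example 4: Six-Axis Arm with One IMU}

Consider a six-axis arm whose Jacobian has full rank somewhere, with a
single IMU at the flange. By Corollary~\ref{cor:serial}(a) and
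Theorem~\ref{thm:fixed}(b), it has an open set of configurations in which no
motion is determined. Theorem~\ref{thm:long} nevertheless applies. Suppose
that the base axis is vertical and that the workspace is not invariant under
all rotations about a point. An exhaustive motion then determines the biases,
and it determines the flange pose up to one constant slew angle.

\section{Conclusion}

For exciting motions of regular floating revolute mechanisms, IMU-only
observability of the joint angles has been shown to be equivalent to generic
uniqueness of the inverse kinematics. For fixed-base trees the only further
obstruction is a symmetry of the workspace that preserves gravity. For
generic geometry the valid placements are given by a counting rule, under
which a virtual encoder in a serial arm can span five joints but not six.
Under persistent excitation, an unambiguous fixed-base tree is uniformly
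observable and admits an estimator with a global mean-square bound.

Explicit estimates of the Gramian, a recursive filter with the same global
guarantee, and grounded mechanisms with closed loops remain to be treated.

\appendix

\section{Proof of Proposition~\ref{prop:gen}}
\label{app:gen}

\textbf{Part (a).}
Fix one of the two error systems and a bound on the degrees of $A$ and $B$.
Their coefficients form a vector $\alpha\in\R^r$. The set $J^N$ is a
semialgebraic manifold of dimension $(N+1)d$. Given the jet of order $j$,
the possible values of $x^{(j+1)}$ form an affine space parallel to $T_xX$.

Since $\dot\theta$ is a polynomial in $(\theta,x,\dot x)$, differentiating
\eqref{eq:rel} $j$ times gives
\[
  A^\top x^{(j+1)}+B_j\big(\alpha,\theta,x,\dots,x^{(j)}\big)=0,
  \qquad j=0,\dots,N-1,
\]
with polynomials $B_j$. Where $A$ is not orthogonal to $T_xX$, the $j$th
equation confines $x^{(j+1)}$ to an affine space of dimension $d-1$. The
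triples $(\alpha,\theta,\text{jet})$ satisfying these conditions therefore
form a semialgebraic set of dimension at most
\[
  r+15m+d+N(d-1).
\]
For $N=r+15m+1$ this is $(N+1)d-1$. The Zariski closure of the projection of
this set to $J^N$ is the zero set of a polynomial $D$, and it is nowhere
dense in $J^N$.

If $x$ is not exciting, some relation~\eqref{eq:rel} holds on a subinterval
with $A$ not orthogonal to $T_xX$ at some instant. By continuity the same is
true on a smaller subinterval, and $D$ vanishes along the motion there. The
two systems and all degree bounds give countably many polynomials.

\textbf{Part (b).}
Let $S(t)$ be the diffusion matrix. Along a subsequence of the dyadic
partitions, the matrix-valued measures
$\sum_i\Delta_i\dot x\,(\Delta_i\dot x)^\top\delta_{t_i}$ converge almost
surely to $S(t)\,dt$, weakly on bounded intervals. Fix a path with this
property and suppose that~\eqref{eq:rel} holds on a compact interval. Along
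the path $A$ and $B$ are $C^1$ functions of time, so
\[
  A(t_i)^\top\Delta_i\dot x=-\Delta_iB-(\Delta_iA)^\top\dot x(t_{i+1})
  =O(t_{i+1}-t_i).
\]
Squaring and summing gives $\int A^\top SA\,dt=0$. By continuity $SA=0$, so
$A$ is orthogonal to the range of $S$. The exceptional null set does not
depend on $A$, $B$ or $\theta$.\qed

\section{Proof of Lemma~\ref{lem:sym}}
\label{app:sym}

Here $X=\mathbb T^n$ and $d=n$. Let $X^\circ$ be the set of resolved
configurations at which $dF$ is injective. It is dense, because $\dim Y=n$
makes $dF$ injective on a dense open set. If $x\in X^\circ$, then $F$ embeds
an open neighbourhood $U$ of $x$, and the compact set $F(X\setminus U)$
misses $F(x)$. Hence $X^\circ$ is open, $F$ maps it diffeomorphically onto a
dense open subset of $M$, and $\kappa$ is finite on it.

\textbf{Step 1: Symmetries of $Y$ preserve $M$.}
If $\gamma Y\subset Y$, then $\gamma Y=Y$, since both sets are irreducible
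of the same dimension. Every point of $M$ is a limit of points of the
$n$-manifold $F(X^\circ)$, so $Y$ has local dimension $n$ there. Conversely,
a point at which $Y$ has local dimension $n$ is a limit of points of
$Y\setminus Z$. It lies in the closed set $M$ by Lemma~\ref{lem:parity}.
Thus $M$ is the set of points at which $Y$ has local dimension $n$, and
$\gamma M=M$.

\textbf{Step 2: A product decomposition.}
Suppose that $H_s\cong SO(3)$. Since $H$ is compact, the surjection of its
Lie algebra onto $\mathfrak{so}(3)$ splits, and the splitting integrates to
a homomorphism $SU(2)\to H$. Each of its $m$ components takes values in a
conjugate of $SO(3)$, and so maps $-1$ to the identity. This gives a
homomorphism $\iota:SO(3)\to H$ whose $s$th component has rotation part $P$
at $P$. With $M'=\{y\in M:R_s=I\}$, the map $(P,y)\mapsto\iota(P)y$ is a
homeomorphism
\[
  SO(3)\times M'\cong M .
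\]
The set $M'$ is compact and semialgebraic, so it is a finite simplicial
complex, and its dimension is $n-3$.

\textbf{Step 3: The obstruction.}
Coefficients are taken in $\mathbb Z_2$; see~\cite{hatcher} for the standard
facts used. At a point of $X^\circ$, the map $F$ induces an isomorphism of
local homology groups, and the image point has no other preimage. Hence
$F_*[X]\neq0$ in $H_n(M)$, and $F^*:H^n(M)\to H^n(X)$ is nonzero.

The cohomology ring of $SO(3)$ is $\mathbb Z_2[\alpha]/(\alpha^4)$, with
$\alpha$ of degree one. By the K\"unneth formula and $\dim M'=n-3$, every
class in $H^n(M)$ is a multiple of $\alpha^3$. But every class of degree one
on a torus has square zero, so $F^*(\alpha^3)=0$. Then $F^*$ vanishes on
$H^n(M)$, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:count}}
\label{app:count}

A placement on a fixed-base tree is resolving exactly when it is resolving
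on the floating tree with the base also instrumented. It therefore suffices
to treat floating mechanisms.

\textbf{Step 1: Generic geometries.}
Let $\mathcal A$ be the manifold of all choices of link poses $g_i$ and
joint axes $\ell_e$ in the world frame. The map
$\pi=(g_i^{-1}\ell_e,\,g_j^{-1}\ell_e)_e$ assigns the geometry, and its
fibres are the configuration spaces. Let $r=\dim\pi(\mathcal A)$, which is
the maximal rank of $d\pi$. The points of smaller rank have an image of
dimension less than $r$. Over any other geometry, $X$ is a manifold of
dimension $d=\dim\mathcal A-r$. Its tangent space $\ker d\pi$ is the kernel
of the linearisation of~\eqref{eq:joint}, so Assumption~\ref{ass:reg} holds.

A semialgebraic subset of $\mathcal A$ of lower dimension meets a generic
fibre in dimension less than $d$. The points of $\mathcal A$ that are
resolved within their fibres form a semialgebraic set, and membership
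depends only on the axes $\ell_e$. It remains to show that this set is dense
if~\eqref{eq:count} holds, and nowhere dense otherwise.

\textbf{Step 2: Sufficiency.}
Merge the instrumented links into one vertex and delete the resulting loops,
obtaining a multigraph $G'$. If $G'$ has one vertex there is nothing to
prove. Let $5G'$ have five copies of each edge. By the
Tutte--Nash-Williams theorem~\cite{diestel}, \eqref{eq:count} implies that
$5G'$ contains six edge-disjoint spanning trees after removal of any one
edge.

Under this condition, the theorem of Jord\'an, Kir\'aly and
Tanigawa~\cite{jkt} states the following. Place four points in $\R^3$ for
each vertex of $G'$ and two for each edge, with algebraically independent
coordinates. Call the points of a vertex and of its incident edges a body.
Then every placement of the points with the same distances within each body
is congruent to the given one.

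Take each joint axis of $G'$ through its two points; such choices of axes
are dense. A second configuration with the same instrumented poses displaces
each body rigidly, and adjacent displacements agree on the common axis. The
displacements are therefore given by one congruence. This congruence fixes
the four points of the merged body, so it is the identity, and the
configuration is resolved.

\textbf{Step 3: Necessity.}
Suppose that a partition has parts $0,\dots,N$ with $N\ge1$, that part $0$
contains the instrumented links, and that its $E$ crossing joints satisfy
$5E\le6N$. Displace part $i$ by $k_i\in SE(3)$, with $k_0=I$, and define
\[
  \Psi^\ell:SE(3)^N\to(\R^3\times S^2)^E,\qquad
  \Psi^\ell_e(k)=k_i^{-1}k_j\,\ell_e ,
\]
where $e$ joins parts $i$ and $j$. Each solution of $\Psi^\ell(k)=\ell$ is a
configuration with the same instrumented poses. The map is proper because
$G$ is connected.

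With $\ell'_e=k_j\ell_e$, one has
$\Psi_e^\ell(k'k)=k_i^{-1}\Psi_e^{\ell'}(k')$. The rank of $\Psi^\ell$ at
$k$ thus equals the rank of $\Psi^{\ell'}$ at the identity. Choose $\ell$ in
the dense open set on which the rank at the identity is largest. The rank of
$\Psi^\ell$ is then constant near the identity. If it is less than $6N$, the
identity lies on a continuum of solutions.

Otherwise $5E=6N$ and $\Psi^\ell$ is a local diffeomorphism at the identity.
Since $E>N$, the parts and crossing joints contain a cycle. If
$\Psi_e^\ell=\ell_e$ for all but one joint of this cycle, then the
displacement across the remaining joint is a product of rotations about
fixed axes, and it is bounded. Hence $\Psi^\ell$ is not onto. Its target is
connected, so its degree modulo two is zero. If the identity were the only
solution, $\ell$ would be a regular value with one preimage, which is
impossible. In both cases the configuration is not resolved.\qed

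\section{Proof of Theorem~\ref{thm:stab}}
\label{app:stab}

Shift the window to $[0,T]$ and write $y=F(x)$. Let $f_1,\dots,f_r$ generate
the ideal of polynomials vanishing on $Y$. No base axis is vertical, since
$H_\gv$ is trivial. Constants $C$ may change from line to line.

\textbf{Step 1: Linearised uniqueness.}
Let $x\in\mathcal K$, and let a solution of~\eqref{eq:lin} satisfy
\begin{equation}
  \nabla f_j(y(\tau))^\top\,\xi(\tau)y(\tau)=0
  \qquad\text{for all }j\text{ and }\tau .
  \label{eq:tangent}
\end{equation}
It is shown that the solution is zero. Work on a subinterval on which $x$ is
exciting. By Lemma~\ref{lem:prop}, for each $\tau$ the polynomials
$\bar y\mapsto\nabla f_j(\bar y)^\top\xi(\tau)\bar y$ vanish on $Y$.
Differentiation along the affine vector field $\xi(\tau)$ thus preserves the
ideal of $Y$, and it does not raise degrees. Its flow therefore preserves
$Y$. By Lemma~\ref{lem:sym}, each $\xi_s(\tau)$ generates rotations about
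$\ell_s$.

Fix $s$, and let $z$ be the direction of $\ell_s$. Then $\phi$ is parallel
to $z$ and $a=-\phi\times o_s$. With $\rho=p-o_s$, equation~\eqref{eq:lin}
gives $w=(Rb)\times\rho$, and differentiation yields
\[
  (\dot Rb)\times\rho+2(Rb)\times v-\big[\gv\times\phi+Rc\big]=0 .
\]
By excitation and Lemma~\ref{lem:prop}, $\gv\times\phi(\tau)+Rc=0$ in every
configuration. Turning the base joint shows that $\gv\times\phi$ is parallel
to $z$. It is also orthogonal to $z$, so it vanishes. Since $z$ is not
vertical, $\phi=0$, and then $a=b=w=c=0$. Uniqueness for~\eqref{eq:lin}
extends this to $[0,T]$.

\textbf{Step 2: The Gramian.}
By Step 1, the integral over $[0,T]$ of the sum of squares of the left-hand
sides of~\eqref{eq:tangent} is a positive-definite quadratic form in the
initial value. It depends continuously on $x\in\mathcal K$, so it is
uniformly positive definite. Each $\nabla f_j(y)$ is bounded and orthogonal
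to the range of $dF$. The integrand is therefore at most
$C\|\Pi\,\xi y\|^2$, and $\mathbf W\succeq\delta I$ follows.

\textbf{Step 3: A global Lipschitz inequality.}
Let $\Theta_0$ be a compact set of errors. For every $x\in\mathcal K$ and
every solution of~\eqref{eq:err} with $\theta(0)\in\Theta_0$,
\begin{equation}
  \|\theta(0)-\theta_*\|\le C\max_{0\le\tau\le T}
  \dist\big(\gamma(\tau)y(\tau),M\big).
  \label{eq:lip}
\end{equation}
Suppose otherwise. Then there are $x_k\to x$ in $\mathcal K$ and solutions
$\theta_k$ with convergent initial values, for which the maximum is
$o(\varepsilon_k)$, where $\varepsilon_k=\|\theta_k(0)-\theta_*\|>0$. The
limiting error is admissible along $x$. By Theorem~\ref{thm:fixed}(a) it
equals $\theta_*$ on a subinterval, and hence everywhere. Thus
$\varepsilon_k\to0$.

By differentiable dependence on initial values, a subsequence of
$(\theta_k-\theta_*)/\varepsilon_k$ converges uniformly to a nonzero
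solution of~\eqref{eq:lin} along $x$. Since $f_j(y_k)=0$ and
$f_j(\gamma_ky_k)=o(\varepsilon_k)$, this solution
satisfies~\eqref{eq:tangent}, contrary to Step~1.

\textbf{Step 4: Effect of the noise.}
Let $(\tilde R,\tilde p,\tilde v)$ be obtained by integrating the measured
signals, in the Stratonovich sense, from the true candidate. Let
$\varepsilon$ be its largest deviation from $(R,p,v)$ over the window, and
let $\Delta\beta$ be the bias drift. The process $\tilde RR^\top$ has drift
$O(\|\Delta\beta\|+\sigma^2)$ and diffusion coefficient $O(\sigma)$. The
specific force is bounded on $\mathcal K$, so $\tilde v-v$ has drift
$O(\|\tilde R-R\|+\|\Delta\beta\|+\sigma^2)$ and diffusion coefficient
$O(\sigma)$. Doob's inequality and one further integration give
\begin{equation}
  \mathbb E\,\varepsilon^2\le C\sigma^2 .
  \label{eq:eps}
\end{equation}

Any other candidate is driven by the same signals. The noise cancels in the
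computation of Proposition~\ref{prop:err}, so the error of that candidate
relative to the true one solves~\eqref{eq:err} with
$(\tilde R,\tilde p,\tilde v)$ in place of $(R,p,v)$. Let $\theta$
solve~\eqref{eq:err} along the true motion with the same initial value,
which lies in a fixed compact set. Rotations, bias errors, $p$ and $v$ are
bounded. Comparing in turn the equations for $Q$, $w$ and $a$ shows that the
two errors differ by at most $C\varepsilon$. The poses of every candidate
therefore satisfy
\begin{equation}
  \max_{0\le\tau\le T}\|\tilde y(\tau)-\gamma(\tau)y(\tau)\|\le C\varepsilon .
  \label{eq:compare}
\end{equation}

\textbf{Step 5: Assembly.}
The true candidate has cost at most $\varepsilon$ in~\eqref{eq:mhe}, and so
does the minimiser. For the minimiser, \eqref{eq:compare} and~\eqref{eq:lip}
give $\|\theta(0)-\theta_*\|\le C\varepsilon$. This bounds the bias error up
to the drift $\Delta\beta$. By~\eqref{eq:err} and~\eqref{eq:compare} it also
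gives $\|\tilde y(T)-y(T)\|\le C\varepsilon$, and the choice of $\hat x$
yields $\|F(\hat x)-y(T)\|\le2C\varepsilon$. Together with~\eqref{eq:eps}
this proves~\eqref{eq:ms}. The last statement follows from the definition of
$\kappa$, which is finite on $X^\circ$ by Appendix~\ref{app:sym}.\qed

\end{document}
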